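# Finite-Memory Testing for Any Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many memory states are needed, in the worst case, to identify one of $M$ known distributions from an unlimited stream of samples. Hellman and Cover (1970) solved the case $M=2$, but applying their result pair by pair leaves a gap quadratic in $M$. In analogy with the average-divergence perturbation bound of Zhang and Ross (2021), we derive a multiplicative bound for stationary distributions in which Kemeny's constant is replaced by the number of states. This gives a Fano-type inequality for finite memory, which we match with decision trees whose branches overlap. For hypotheses at Hellman–Cover separation $\Delta$ and error $\delta$, the answer is $\Theta\big(M+\frac M\Delta\ln\frac M\delta\big)$ states, and it is $(2+o(1))\frac M\Delta\ln M$ as $M$ grows. We also obtain tight bounds for unequal separations. For hypotheses at total variation distance $\varepsilon$, the answer is $\Theta\big(\frac M\varepsilon\ln\frac1\delta\big)$.

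## 1 Introduction

A learner that observes a data stream spends two resources: *samples* and *memory*. The sample cost of choosing among finitely many distributions is classical. To isolate the memory cost, Hellman and Cover (1970) gave the learner an infinite stream and required it to be a time-invariant machine with $S$ states. They found the optimal error for two hypotheses.

Much less is known for $M>2$ hypotheses. Earlier work treats symmetric problems and families of coins (Sagalowicz, 1970; Yakowitz, 1974; Chandrasekaran and Lakshmanan, 1978). For general families, as far as we know, even the order of growth of the required memory in $M$ has remained open.

There is an obstacle on each side. A tournament of binary tests must remember both a champion and a challenger, so it uses a quadratic number of states. The binary lower bound shows that each pair of hypotheses needs many states, but it does not prevent all pairs from sharing the same ones.

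In this paper we address the second obstacle with a perturbation bound resembling one from average-reward reinforcement learning. Zhang and Ross (2021) used mean first passage times to bound the change in a stationary distribution by an *average* divergence between policies. An average is what our problem requires, because it makes different hypotheses draw on one budget. Their bound involves Kemeny's constant, which can be arbitrarily large for a machine of fixed size. We prove a multiplicative version whose budget depends only on $S$. We then remove the first obstacle with a decision tree that lets a few hypotheses follow either branch.

Our contributions are the following.

- We prove an average-divergence perturbation theorem for stationary distributions and deduce a lower bound for every family of hypotheses (Theorems 1 and 2).
- We determine the worst-case number of states up to universal constants, for equal and for unequal separations. For equal separations we also find the leading constant as $M\to\infty$ (Theorems 3 and 4).
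- We show that under total variation separation the cost per hypothesis does not grow with $M$ (Theorem 5).

The matching bounds are minimax over families. We do not determine the exact optimum for every individual family.

## 2 Preliminaries

Let $\mathcal F=\{p_1,\dots,p_M\}$, with $M\ge2$, be a family of distributions on a finite alphabet $\mathcal X$. A *machine* has $S$ states, an initial state, and a stochastic matrix $P_x$ for each $x\in\mathcal X$. Its states are partitioned into decision sets $O_1,\dots,O_M$. On i.i.d. samples from $p$, the state is a Markov chain with transition matrix $P_p=\sum_xp(x)P_x$. Define

$$\rho_i(p):=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\Pr(s_n\in O_i).$$

A machine is thus a Markov decision process whose actions are the symbols. The source $p$ is a policy that ignores the state, and $\rho_i(p)$ is an average reward. The *error* of the machine is $\max_i(1-\rho_i(p_i))$. We write $S^*(\mathcal F,\delta)$ for the least number of states that allows error at most $\delta$.

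**Assumption 1 (Positivity).** Every distribution considered gives every symbol positive probability.

**Assumption 2 (Irreducibility).** The chain $P_p$ is irreducible.

Assumption 1 holds throughout. Assumption 2 is used only for lower bounds, where it loses no generality (Appendix A). Under it, $d_p$ denotes the stationary distribution, and $\rho_i(p)=d_p(O_i)$.

**Hellman–Cover Separation**

Define

$$\Delta(p,p'):=\ln\max_{x,y}\frac{p(x)p'(y)}{p'(x)p(y)}.$$

Let $S^*(M,\Delta,\delta)$ be the supremum of $S^*(\mathcal F,\delta)$ over all alphabets and all families of size $M$ with pairwise separation at least $\Delta$.

More generally, $\mathcal F$ *has gaps* $\Delta_1,\dots,\Delta_M$ if $\Delta(p_i,p_j)\ge\Delta_i$ for all $j\ne i$. When discussing gaps we assume $0<\Delta_1=\Delta_2\le\dots\le\Delta_M\le1$. The nearest-neighbor separations of distinct distributions, capped at 1 and sorted, always have this form. Set

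$$H:=\sum_i\frac1{\Delta_i},\qquad w_i:=\frac1{\Delta_i}\ln\frac{H\Delta_i}{\delta},\qquad \Psi:=\sum_iw_i. \tag{1}$$

**Total Variation Separation**

Define $S^*_{\rm TV}(M,\varepsilon,\delta)$ in the same way for families with $\frac12\|p_i-p_j\|_1\ge\varepsilon$ for all $i\ne j$. For such a pair, one likelihood ratio is at least $1$ and another is at most $1-\varepsilon$. Hence $\Delta(p_i,p_j)\ge\varepsilon$.

## 3 Guarantees from Pairwise Tests

For two hypotheses at separation $\Delta$, Hellman and Cover (1970) showed that the infimum of the error over $S$-state machines is

$$\big(1+e^{(S-1)\Delta/2}\big)^{-1}. \tag{2}$$

Their machine is a random walk, and we use the following standard variant. A *statistic* is a function $\phi(p)=\ln\big(\langle f,p\rangle/\langle g,p\rangle\big)$, where $f,g\ge0$ are nonzero functions on $\mathcal X$. Taking $f$ and $g$ to be indicators of symbols gives a statistic with $\phi(p)-\phi(p')=\Delta(p,p')$.

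**Lemma 1.** *Fix a statistic $\phi$, a threshold $\tau$, and integers $\ell_-,\ell_+\ge1$. There is a test with $\ell_-+\ell_+-1$ states that exits left or right almost surely and satisfies the following for every $\gamma>0$.*

- *If $\phi(p)\ge\tau+\gamma$, it exits left with probability at most $e^{-\ell_-\gamma}$.*
- *If $\phi(p)\le\tau-\gamma$, it exits right with probability at most $e^{-\ell_+\gamma}$.*

*Proof.* Start a counter at $0$. On symbol $x$, increase it with probability $cf(x)$ and decrease it with probability $ce^\tau g(x)$, for a sufficiently small $c>0$. Exit at $-\ell_-$ or $\ell_+$. The ratio of the up and down probabilities is $e^{\phi(p)-\tau}$, so the bounds follow from the gambler's ruin formula. ∎

We compose tests by identifying an exit with the start of the next test, or with an absorbing state that carries a decision.

**Proposition 1.** *For $0<\delta\le1/3$,*

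$$\max\Big\{M,\ \frac2\Delta\ln\frac{1-\delta}\delta\Big\}\ \le\ S^*(M,\Delta,\delta)\ \le\ M^2\Big\lceil\frac2\Delta\ln\frac M\delta\Big\rceil .$$

*Proof.* Every decision needs a state, and (2) gives the second lower bound. For the upper bound, let hypotheses $2,\dots,M$ challenge the current champion in turn. Each match uses Lemma 1 with a midpoint threshold and $\ell_\pm=\ell:=\lceil\frac2\Delta\ln\frac M\delta\rceil$. The true hypothesis loses each of its matches with probability at most $\delta/M$. The number of states is $\binom M2(2\ell-1)+M\le M^2\ell$. ∎

For small $\Delta$, the two bounds differ by a factor of at least $M^2$. The next two sections improve both.

## 4 Main Results

Proofs not given in the text are in Appendix B.

### 4.1 An Average-Divergence Perturbation Theorem

For policies $\pi,\pi'$ in an ergodic Markov decision process, Zhang and Ross (2021, Lemma 3) proved

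$$D_{\rm TV}(d_{\pi'}\,\|\,d_\pi)\le(\kappa^\star-1)\,\mathbb E_{s\sim d_\pi}\big[D_{\rm TV}(\pi'\,\|\,\pi)[s]\big],$$

where $\kappa^\star$ is the largest Kemeny constant over policies. Their argument has two steps. The inverse matrix that governs the perturbation is rewritten in terms of mean first passage times. An average of these times is then recognized as a constant. Our proof by the tree theorem has two similar steps, but we average over *consecutive* states of the chain.

Fix a reference distribution $q$, and write $P=P_q$ and $d=d_q$. Let $T(s,t)$ be the mean first passage time from $s$ to $t$, with $T(t,t)=0$. Let $\mathcal L=\operatorname{diag}(d)(I-P)$. The symbol $\mathbb E_q$ denotes expectation over one stationary transition:

$$s\sim d,\qquad x\sim q,\qquad s'\sim P_x(s,\cdot).$$

The two steps rest on the following classical identities.

**Lemma 2.** *Under Assumption 2, for each state $t$, the matrix obtained from $\mathcal L$ by deleting row and column $t$ has inverse*

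$$G_t(s,s')=T(s,t)+T(t,s')-T(s,s').$$

*Moreover, $\mathbb E_q[T(s',s)]=S-1$.*

Let $\bar T$ denote mean first passage times for the reversibilized chain $\bar P$, which is defined by $2d(s)\bar P(s,s')=d(s)P(s,s')+d(s')P(s',s)$. We attach two weights to a transition:

$$K_t(s,s'):=T(s',s)+T(s,t)-T(s',t),\qquad C(s,s'):=\bar T(s,s')+\bar T(s',s).$$

Both are nonnegative, the first by the triangle inequality.

**Theorem 1.** *Under Assumption 2, let $p(x)\propto q(x)r(x)$ for a positive function $r$. There is a $Z>0$ such that, for every state $t$,*

$$\mathbb E_q\big[K_t(s,s')\ln r(x)\big]\ \le\ \ln\frac{Z\,d_p(t)}{d_q(t)}\ \le\ \mathbb E_q\big[C(s,s')\,(r(x)-1)_+\big]. \tag{3}$$

*Furthermore, $\mathbb E_q[K_t]=S-1$ for every $t$, and $\mathbb E_q[C]=2(S-1)$.*

The perturbation need not be small, and no mixing time appears. The weights depend only on the machine and on $q$. Hypotheses that change different symbols must therefore divide the same total weight among themselves.

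### 4.2 A Fano-Type Inequality for Finite Memory

**Theorem 2.** *Write $p_i\propto q\,r_i$, and let $\nu$ be a positive probability vector on the hypotheses. Define*

$$\Gamma:=2\max_x\sum_i\nu_i\,(r_i(x)-1)_++\max_x\sum_i\nu_i\ln\frac1{r_i(x)}.$$

*Every $S$-state machine with error at most $\delta\in(0,1)$ satisfies*

$$(S-1)\,\Gamma\ \ge\ \sum_{i\ne j}\nu_i\nu_j\ln\frac{(1-\delta)(1-\nu_j)}{\delta\,\nu_i}. \tag{4}$$

*Proof.* We have $\Gamma\ge0$, because $2(r-1)_+\ge\ln r$. By Appendix A we may therefore impose Assumption 2.

Let $Z_j$ be the constant that Theorem 1 gives for $r_j$, and put $a_{ij}=Z_j\rho_i(p_j)/\rho_i(q)$. This is the mean of $Z_jd_{p_j}(t)/d_q(t)$ when $t$ is drawn from $d_q$ conditioned on $O_i$. The upper bound in (3) gives

$$\sum_i\nu_i\ln a_{ii}\le2(S-1)\max_x\sum_i\nu_i(r_i(x)-1)_+ .$$

For each $i$, Jensen's inequality and the lower bound in (3) give

$$\sum_j\nu_j\ln a_{ij}\ge-(S-1)\max_x\sum_j\nu_j\ln\frac1{r_j(x)}.$$

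Average the second display over $i\sim\nu$ and subtract it from the first. The terms $\ln Z_j$ and $\ln\rho_i(q)$ cancel, leaving

$$\sum_j\nu_j\sum_{i\ne j}\nu_i\ln\frac{\rho_j(p_j)}{\rho_i(p_j)}\le(S-1)\Gamma .$$

Now $\rho_j(p_j)\ge1-\delta$ and $\sum_{i\ne j}\rho_i(p_j)\le\delta$. The log-sum inequality gives

$$\sum_{i\ne j}\nu_i\ln\frac{\nu_i}{\rho_i(p_j)}\ge(1-\nu_j)\ln\frac{1-\nu_j}\delta,$$

and (4) follows. ∎

Our first application is the *symmetric family* $\mathcal F_\beta$, for $\beta>0$ and $\beta\ne1$. Its alphabet is $\{1,\dots,M\}$, and $p_i(x)\propto\beta^{\mathbf 1[x=i]}$. All its pairwise separations equal $2|\ln\beta|$. Taking $q$ and $\nu$ uniform in Theorem 2 gives the following.

**Corollary 1.** *Let $\psi(\beta)=2(\beta-1)_+-\ln\beta$. A machine with error at most $\delta$ on $\mathcal F_\beta$ satisfies*

$$(S-1)\,\psi(\beta)\ \ge\ (M-1)\ln\frac{(M-1)(1-\delta)}\delta .$$

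The second application allows unequal separations and perturbations of either sign.

**Corollary 2.** *On $\{0,1,\dots,M\}$, let $p_i(x)\propto\exp(\sigma_i\Delta_i\mathbf 1[x=i])$ for arbitrary signs $\sigma_i$. This family has gaps $\Delta_1,\dots,\Delta_M$. For $\delta\le1/3$, it requires at least $\Psi/30$ states.*

*Proof.* Comparing the symbols $i$ and $0$ shows that $\Delta(p_i,p_j)\ge\Delta_i$. Take $q$ uniform and $\nu_i=1/(H\Delta_i)$. Then $\nu_i\le1/2$, because $\Delta_1=\Delta_2$. Since $e^{\Delta_i}-1\le2\Delta_i$, we have $\Gamma\le5/H$.

The logarithm in (4) is at least $\ln\frac1{3\delta\nu_i}$. This is at least $\frac13\ln\frac1{\delta\nu_i}$, because $\delta\nu_i\le1/6$. Also $\sum_{j\ne i}\nu_j\ge1/2$. Thus the right side of (4) is at least $\Psi/(6H)$. ∎

## 5 Matching Algorithms

We now construct machines that attain these lower bounds for arbitrary families. Throughout this section $0<\delta\le1/3$.

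### 5.1 Overlapping Decision Trees

A statistic places the surviving hypotheses on a line. Cutting the line between two neighbors may be expensive, since neighbors can be very close. We instead cut at a wider interval and keep the hypotheses inside it alive in both branches.

The first lemma finds a wide interval that contains little weight. The second supplies a potential function that pays for both the test and the duplication.

**Lemma 3.** *Let finitely many points on the line carry weights at least $1$, and let $F(z)$ be the weight in $(-\infty,z]$. If $F(z_0)>0$ and $\eta>0$, then there are $z_0\le u<v<z_0+\eta$ with*

$$v-u=\frac\eta{17}F(u)^{-2/3},\qquad F(v)-F(u)\le\frac15F(u)^{2/3}.$$

**Lemma 4.** *For $\theta>0$, let $\Phi_\theta(n)=n-\theta^{1/3}n^{2/3}$. If $0<a\le n/2$ and $0\le b\le\frac15\theta^{1/3}a^{2/3}$, then*

$$\Phi_\theta(n)-\Phi_\theta(a+b)-\Phi_\theta(n-a)\ \ge\ \tfrac15\theta^{1/3}a^{2/3}.$$

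The weights $w_i$ in (1) are at least $1$. They decrease as $\Delta_i$ increases, because $\ln(H\Delta_i/\delta)\ge\ln3>1$.

> **Algorithm 1: Overlapping Decision Tree**
>
> **Input:** a nonempty set $A$ of hypotheses, initially the whole family.
>
> 1. If $A=\{i\}$, go to the absorbing state that decides $i$.
> 2. Choose $k\in A$ with the largest gap, and set $\theta=w_k=\min_{i\in A}w_i$.
> 3. Choose a statistic $\phi$ whose range on $A$ has length at least $\Delta_k$. Replace $\phi$ by $-\phi$ if necessary, so that the closed upper half of this range holds at least half the weight of $A$.
> 4. Set $y_i=\big(\phi(p_i)-\min_{j\in A}\phi(p_j)\big)/\Delta_k$.
> 5. Apply Lemma 3 to the points $y_i$ with weights $w_i/\theta$, $z_0=0$ and $\eta=1/2$, obtaining $u<v$. Set $a=\sum_{y_i\le u}w_i$.
> 6. Run the test of Lemma 1 with the threshold corresponding to $y=(u+v)/2$ and with $\ell_\pm=\lceil68\,\theta^{1/3}a^{2/3}\rceil$.
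> 7. On a left exit, continue with $A_-=\{i\in A:y_i<v\}$. On a right exit, continue with $A_+=\{i\in A:y_i>u\}$.

The tree is built in advance. The machine stores only its current node and the counter of the test.

**Theorem 3.** *For every family with gaps $\Delta_1,\dots,\Delta_M$, Algorithm 1 has error at most $\delta$ and uses at most $686\Psi$ states. Together with Corollary 2, this shows that the supremum of $S^*(\mathcal F,\delta)$ over such families is*

$$\Theta\Big(\sum_{i=1}^M\frac1{\Delta_i}\ln\frac{H\Delta_i}\delta\Big).$$

*Proof.* Since $0\le u<v<1/2$, both children are nonempty proper subsets of $A$.

*Error.* A hypothesis that belongs to only one child is at distance at least $\Delta_k(a/\theta)^{-2/3}/68$ from the threshold. By Lemma 1, the node discards the true hypothesis with probability at most $e^{-\theta\Delta_k}=\delta/(H\Delta_k)$. This is at most $\delta/(H\Delta_i)$ for every $i\in A$. Each child omits some member of $A$, so by induction the error starting from $A$ is at most $\sum_{i\in A}\delta/(H\Delta_i)\le\delta$.

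*Size.* Let $n=\sum_{i\in A}w_i$. We claim that the subtree at $A$ has at most $685\,\Phi_\theta(n)$ test states. For a singleton both quantities are zero.

Otherwise the node uses at most $137\,\theta^{1/3}a^{2/3}$ states. Its children have weights $a+b$ and $n-a$, where $b$ is the weight of their intersection. Step 3 gives $a\le n/2$, and Lemma 3 gives $b\le\frac15\theta^{1/3}a^{2/3}$. The minimum weight in each child is at least $\theta$, and $\Phi_\theta$ decreases in $\theta$. Lemma 4 now completes the induction.

Adding the $M\le\Psi$ absorbing states gives the stated bound. ∎

### 5.2 The Leading Constant

With equal separations, almost all of the cost can be moved into tests that peel off a few hypotheses. Such a test needs high confidence in only one direction. This gives the optimal leading constant.

**Theorem 4.** *For each $0<\eta\le1/8$ there is a constant $c_\eta$ such that, for all $M\ge2$ and $\Delta>0$,*

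$$\frac{2(M-1)}\Delta\ln\frac{(M-1)(1-\delta)}\delta\ \le\ S^*(M,\Delta,\delta)\ \le\ (2+360\eta)\frac M\Delta\ln M+c_\eta M\Big(1+\frac1\Delta\ln\frac1\delta\Big).$$

*In particular,*

$$S^*(M,\Delta,\delta)=\Theta\Big(M+\frac M\Delta\ln\frac M\delta\Big).$$

*If $M\to\infty$ with $\Delta+\ln(1/\delta)=o(\ln M)$, then $S^*(M,\Delta,\delta)=(2+o(1))\frac M\Delta\ln M$.*

### 5.3 Total Variation Separation

The factor $\ln M$ arises when hypotheses must be examined a few at a time. Under total variation separation, a single statistic can split a large family nearly in half, and this factor disappears.

**Lemma 5.** *There is an absolute constant $m_0$ with the following property. Given $m\ge m_0$ distributions at pairwise total variation distance at least $\varepsilon$, there is an $f:\mathcal X\to[-1,1]$ such that every interval of length $2\varepsilon m^{-11/12}$ contains at most $4m^{7/8}$ of the values $\langle f,p_i\rangle$.*

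For the lower bound we apply the cut argument of Hellman and Cover to each hypothesis against the sum of the others.

**Proposition 2.** *If $p_i(x)\le\chi\,p_j(x)$ for all $i,j,x$, then*

$$S^*(\mathcal F,\delta)\ge\frac M{2\ln\chi}\ln\frac{1-\delta}\delta.$$

**Theorem 5.** *For $M\ge2$ and $0<\varepsilon\le1/4$,*

$$S^*_{\rm TV}(M,\varepsilon,\delta)=\Theta\Big(\frac M\varepsilon\ln\frac1\delta\Big).$$

Writing down the answer already takes $\log_2M$ bits. By Theorem 5, finding it takes only $\log_2\big(\frac1\varepsilon\ln\frac1\delta\big)+O(1)$ further bits, whatever the size of the family or the alphabet.

## 6 An Exactly Solvable Example

For the symmetric family, the lower bound also determines the optimal error. Let $\delta^*(S)$ be the infimum of the error over $S$-state machines.

**Proposition 3.** *If $S-1$ is a positive multiple of $M(M-1)$, then on $\mathcal F_\beta$,*

$$\Big(1+\frac{e^{(S-1)\psi(\beta)/(M-1)}}{M-1}\Big)^{-1}\le\ \delta^*(S)\ \le\Big(1+\frac{e^{(S-1)|\ln\beta|/(M-1)}}{M-1}\Big)^{-1}.$$

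For $\beta<1$ the two sides coincide. They extend formula (2) to every $M$ for this family, and only the lower half of (3) is needed in a nontrivial way.

For $\beta>1$ the family is the $M$-ary symmetric channel, and both halves of (3) are needed. Here $\psi(\beta)/\ln\beta\to1$ as $\beta\to1$, so the exponent is exact in the weak-signal limit.

## 7 Related Work

Finite-memory inference is surveyed by Berg et al. (2024). Binary testing has been studied for deterministic machines (Berg et al., 2020) and for adversarial sources (Managoli and Prabhakaran, 2026). With time-varying updates, $M+1$ states suffice (Koplowitz, 1975), but that model does not charge for the clock. Aliakbarpour et al. (2023) trade samples against memory bits in hypothesis selection. They measure bits up to constant factors, which does not distinguish $M$ states from $M^2$.

Perturbation bounds based on mean first passage times go back to Cho and Meyer (2000) and Hunter (2005). O'Cinneide (1993) gave a multiplicative bound in terms of the largest relative change of a transition. Leighton and Rivest (1986) introduced the Markov chain tree theorem into finite-memory lower bounds, and our proof of Theorem 1 uses it. The identities in Lemma 2 are standard (Aldous and Fill, 2002). The identity $\mathbb E_q[C]=2(S-1)$ is the theorem of Foster (1949). Comparison with the reversibilized chain is also a known tool (Gaudillière and Landim, 2014).

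Our trees borrow overlapping partitions from the $\ell_\infty$ nearest-neighbor structure of Indyk (2001). Lemma 3 is a region-growing argument in the style of Leighton and Rao (1999). Lemma 5 randomly combines Scheffé tests (Devroye and Lugosi, 2001), and the hard family in Theorem 5 is the hide-and-seek problem of Shamir (2014). The quantity $\Psi$ has the form of the gap-entropy bound for best-arm identification (Chen and Li, 2016).

## 8 Conclusion

We proved a perturbation bound that charges many hypotheses to a single budget determined by the number of states. Combined with overlapping decision trees, it gives the minimax memory complexity of multiple hypothesis testing under two notions of separation. Our machines are randomized, and we have not optimized their running time. The exact error exponent of an arbitrary fixed family is not determined here.

# Supplementary Materials

## A Reduction to Irreducible Machines

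Given a machine, delete the states that cannot be reached from the initial state. By Assumption 1, these do not depend on the source. Then add a restart to the initial state with probability $\alpha$ at each step.

The new machine is irreducible. Its stationary distribution is $\alpha\sum_{n\ge0}(1-\alpha)^n\Pr(s_n\in\cdot)$, where $s_n$ is the original chain. As $\alpha\to0$, this Abel mean converges to the Cesàro limit that defines $\rho_i$.

There are finitely many hypotheses, so the error converges to that of the original machine. Our lower bounds are continuous in $\delta$, and therefore they extend to all machines.

## B Proofs

### B.1 Proof of Lemma 2

Condition on the first step, and use the fact that the mean return time to $s'$ is $1/d(s')$. This gives

$$\big((I-P)T\big)(s,s')=1-\frac{\mathbf 1[s=s']}{d(s')}.$$

Regard $G_t$ as an $S\times S$ matrix. Then $(\mathcal LG_t)(s,s')=\mathbf 1[s=s']-\mathbf 1[s=t]$. Row $t$ and column $t$ of $G_t$ vanish, which proves the inverse formula.

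The diagonal of the display says that $\sum_{s'}P(s,s')T(s',s)=1/d(s)-1$. Averaging over $s\sim d$ gives $S-1$. ∎

### B.2 Proof of Theorem 1

**Total weights.** Both $s$ and $s'$ have law $d$, so $\mathbb E_q[K_t]=\mathbb E_q[T(s',s)]=S-1$. Since $C$ is symmetric, its mean is the same under stationary transitions of $P$ and of $\bar P$. Reversibility and Lemma 2, applied to $\bar P$, give $\mathbb E_q[C]=2(S-1)$.

**Tree representation.** For a nonnegative matrix $W$, let $\mathcal L(W)=\operatorname{diag}(W\mathbf 1)-W$. Let $N_t(W)$ be the determinant of $\mathcal L(W)$ with row and column $t$ deleted. We use two standard facts.

1. By the matrix-tree theorem, $N_t(W)$ is the sum, over spanning trees directed toward $t$, of the product of the edge weights.
2. By the Markov chain tree theorem, if $W$ is irreducible then $(N_t(W))_t$ spans the left kernel of $\mathcal L(W)$.

For a function $h\ge0$ on $\mathcal X$, define

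$$W_h(s,s')=d(s)\sum_xq(x)h(x)P_x(s,s').$$

Then $\mathcal L(W_1)=\mathcal L$. Its left kernel consists of the constant vectors, so $N_t(W_1)$ does not depend on $t$. The matrix $\mathcal L(W_r)$ is a positive multiple of $\operatorname{diag}(d)(I-P_p)$, whose left kernel is spanned by $d_p/d$. Hence, for some $Z>0$ and every $t$,

$$\frac{N_t(W_r)}{N_t(W_1)}=\frac{Z\,d_p(t)}{d(t)}.$$

**Lower bound.** By Jacobi's formula and Lemma 2,

$$\frac{\partial\ln N_t}{\partial W(s,s')}\Big|_{W=W_1}=G_t(s,s)-G_t(s',s)=K_t(s,s').$$

By fact 1, the map $z\mapsto\ln N_t(W_{r^z})$ is the logarithm of a positive combination of exponentials in $z$. It is therefore convex. Its derivative at $0$ is $\mathbb E_q[K_t(s,s')\ln r(x)]$, and its increase from $z=0$ to $z=1$ is at least this large.

**Upper bound.** Put $V=W_{(r-1)_+}$. Entrywise, $W_r\le W_1+V+V^\top$. Fact 1 therefore gives $N_t(W_r)\le N_t(W_1+V+V^\top)$. Write

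$$R=\mathcal L(V+V^\top)=\sum_{s,s'}V(s,s')\,b_{ss'}b_{ss'}^\top,\qquad b_{ss'}=e_s-e_{s'},$$

and let $U=\frac12(\mathcal L+\mathcal L^\top)=\operatorname{diag}(d)(I-\bar P)$.

From now on, delete coordinate $t$ from all vectors and matrices. Then $U$ is positive definite and $R$ is positive semidefinite. Thus $\mathcal L+zR$ is invertible for every $z\ge0$.

For any vector $b$, let $y=(\mathcal L+zR)^{-1}b$. Then

$$y^\top Uy\ \le\ y^\top(\mathcal L+zR)y\ =\ b^\top y\ \le\ \sqrt{b^\top U^{-1}b}\,\sqrt{y^\top Uy}.$$

It follows that $b^\top(\mathcal L+zR)^{-1}b\le b^\top U^{-1}b$. Lemma 2, applied to $\bar P$, gives $b_{ss'}^\top U^{-1}b_{ss'}=C(s,s')$. Consequently,

$$\frac{d}{dz}\ln\det(\mathcal L+zR)=\sum_{s,s'}V(s,s')\,b_{ss'}^\top(\mathcal L+zR)^{-1}b_{ss'}\le\mathbb E_q\big[C(s,s')(r(x)-1)_+\big].$$

Integrating over $z\in[0,1]$ completes the proof. ∎

### B.3 Proofs of Lemmas 3 and 4

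For Lemma 3, define $F_k=F(z_k)$ and $z_{k+1}=z_k+\frac\eta{17}F_k^{-2/3}$. Stop at the first $k$ for which $F_{k+1}\le F_k+\frac15F_k^{2/3}$. Such a $k$ exists because $F$ is bounded and $F_0\ge1$.

For $y\ge1$ we have $(y+\frac1{16})^3\le y^3+\frac15y^2$. Hence $F_j^{1/3}\ge1+j/16$ for all $j\le k$. Therefore

$$z_{k+1}-z_0\le\frac\eta{17}\sum_{j=0}^k\Big(1+\frac j{16}\Big)^{-2}<\frac\eta{17}(1+16)=\eta .$$

Take $u=z_k$ and $v=z_{k+1}$.

For Lemma 4, concavity and $n\ge2a$ give $n^{2/3}-(n-a)^{2/3}\le(2^{2/3}-1)a^{2/3}$. The difference in the statement equals

$$-b+\theta^{1/3}\big[(a+b)^{2/3}+(n-a)^{2/3}-n^{2/3}\big]\ \ge\ -b+(2-2^{2/3})\,\theta^{1/3}a^{2/3}.$$

Since $2-2^{2/3}>2/5$, the claim follows. ∎

### B.4 Proof of Theorem 4

The lower bound is Corollary 1 with $\beta=e^{-\Delta/2}$. For the upper bound, set $B=\eta^{-6}$ and $\Lambda=\ln(3M/\delta)$.

**Construction.** A set of at most $B$ hypotheses is a leaf. At a leaf we run the tournament of Proposition 1 with error $\delta/3$.

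At a set of $m>B$ hypotheses, choose coordinates $y_i$ as in Steps 3 and 4 of Algorithm 1, using unit weights and $\Delta$ in place of $\Delta_k$. Thus $\min_i y_i=0$, and at least $m/2$ points satisfy $y_i\ge1/2$. There are two kinds of node.

*Peel node.* Suppose at most $B$ points satisfy $y_i\le\frac12-\eta$. Set $u=0$ and $v=\frac12-\eta$. Use the threshold corresponding to $y=\eta$, with

$$\ell_-=\Big\lceil\frac{2\Lambda}{(1-4\eta)\Delta}\Big\rceil,\qquad\ell_+=\Big\lceil\frac{\ln(3/\delta)}{\eta\Delta}\Big\rceil .$$

*Split node.* Otherwise, apply Lemma 3 with unit weights and $z_0=\frac12-\eta$. Then $v<1/2$, and $a:=F(u)$ satisfies $B<a\le m/2$. Use the midpoint threshold, with

$$\ell_\pm=\Big\lceil\frac{34a^{2/3}\Lambda}{\eta\Delta}\Big\rceil.$$

In both cases the children are $\{i:y_i<v\}$ and $\{i:y_i>u\}$, and both are proper subsets. The left child of a peel node is a leaf.

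**Error.** A path contains at most $M$ internal nodes. By Lemma 1, each discards the true hypothesis with probability at most $\delta/(3M)$, with one exception. At a peel node where the true hypothesis has $y_i=0$, the bound is $\delta/3$. This exception occurs at most once, since the hypothesis is then either discarded or passed to a leaf. Including the final tournament, the error is at most $\delta$.

**Number of nodes.** Let $\Sigma$ be the sum of $a^{2/3}$ over all split nodes. We claim that a subtree on $m$ hypotheses contributes at most $5B^{-1/3}\max\{\Phi_B(m),0\}$ to $\Sigma$.

This expression is nondecreasing in $m$ and vanishes for $m\le B$, which handles leaves and peel nodes. At a split node, the children have sizes $a+b>B$ and $m-a>B$, where $b\le a^{2/3}/5$. Lemma 4 with $\theta=B$ gives the inductive step. Thus

$$\Sigma\le5\eta^2M.$$

A second induction shows that a subtree on $m$ hypotheses has at most $m+\sum b$ peel nodes, where the sum is over its split nodes. Indeed, a peel node removes a hypothesis from its right child, while the children of a split node have total size $m+b$.

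There are therefore at most $(1+\eta^2)M$ peel nodes and at most $5\eta^2M$ split nodes. The tree is binary, so it has at most $2M$ leaves.

**Number of states.** The terms containing $\Lambda$ sum to at most

$$\Big(\frac{2(1+\eta^2)}{1-4\eta}M+\frac{68\Sigma}\eta\Big)\frac\Lambda\Delta\ \le\ (2+360\eta)\frac{M\Lambda}\Delta .$$

The remaining states come from rounding, from $\ell_+$ at peel nodes, and from the leaves. Each leaf has at most $B^2\lceil\frac2\Delta\ln\frac{3B}\delta\rceil$ states. These contributions, together with the part $\ln(3/\delta)$ of $\Lambda$, total at most $c_\eta M(1+\frac1\Delta\ln\frac1\delta)$. This proves the upper bound.

The final two assertions follow from the two bounds and from $S^*\ge M$, since

$$\ln\frac{(M-1)(1-\delta)}\delta\ge\ln\frac M{3\delta}\ge\frac13\ln\frac M\delta .\qquad∎$$

### B.5 Proof of Lemma 5

Partition the hypotheses into $k=\lceil m^{3/4}\rceil$ groups, each of size at most $\lceil m^{1/4}\rceil$. Let $\mathcal E$ be the set of pairs that lie in a common group, so that $|\mathcal E|\le m^{5/4}$. For $e=\{i,j\}\in\mathcal E$ with $i<j$, put $v_e=p_i-p_j$. Then $\|v_e\|_1\ge2\varepsilon$.

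Take independent standard Gaussians $\xi_e$, and define

$$g(x)=\sum_{e\in\mathcal E}\xi_e\operatorname{sign}v_e(x).$$

Let $\bar g$ be $g$ clipped to $[-m^{2/3},m^{2/3}]$. Each $g(x)$ has variance at most $m^{5/4}$. For large $m$, it follows that

$$\mathbb E|g(x)-\bar g(x)|\le m^{5/8}\exp(-m^{1/12}/2)\le1/m.$$

Call $e$ *bad* if $|\langle\bar g,v_e\rangle|\le m^{-1/4}\|v_e\|_1$. The Gaussian $\langle g,v_e\rangle$ has standard deviation at least $\|v_e\|_1$, since that is the coefficient of $\xi_e$. The bound on its density and Markov's inequality give

$$\begin{aligned}\Pr(e\text{ is bad})&\le\Pr\big(|\langle g,v_e\rangle|\le2m^{-1/4}\|v_e\|_1\big)+\Pr\big(|\langle g-\bar g,v_e\rangle|\ge m^{-1/4}\|v_e\|_1\big)\\&\le\frac{4m^{-1/4}}{\sqrt{2\pi}}+m^{-3/4}\le2m^{-1/4}.\end{aligned}$$

Fix an outcome with at most $2m$ bad pairs, and set $f=\bar g/m^{2/3}$.

Suppose an interval of length $2\varepsilon m^{-11/12}$ contains $b$ of the values $\langle f,p_i\rangle$. By convexity, these $b$ hypotheses form at least $\frac12(b^2/k-b)$ pairs in $\mathcal E$. All of these pairs are bad. Hence $b^2\le k(4m+b)\le10m^{7/4}$, and so $b\le4m^{7/8}$. ∎

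### B.6 Proof of Proposition 2

Impose Assumption 2 and fix $i$. Order the states by decreasing value of

$$\lambda(s)=\frac{d_{p_i}(s)}{\sum_{j\ne i}d_{p_j}(s)},$$

and write these values as $\lambda_1\ge\dots\ge\lambda_S$.

For $k<S$, let $Q_j>0$ be the stationary flow under $p_j$ out of the first $k$ states. It equals the flow into them. Transition probabilities under different hypotheses agree within a factor $\chi$. Computing $Q_i$ first as an outflow and then as an inflow gives

$$\frac{\lambda_k}\chi\sum_{j\ne i}Q_j\ \le\ Q_i\ \le\ \chi\lambda_{k+1}\sum_{j\ne i}Q_j .$$

Thus $\lambda_k\le\chi^2\lambda_{k+1}$. Also $\lambda_S\le1/(M-1)\le1$. If $n_i$ states have $\lambda(s)>1$, it follows that $\lambda_1\le\chi^{2n_i}$.

Let $\delta_i=\sum_{j\ne i}\rho_i(p_j)$. Summing over $O_i$ shows that $\lambda_1\ge(1-\delta)/\delta_i$. Moreover $\sum_i\delta_i\le M\delta$. A state can have $\lambda(s)>1$ for at most one index $i$, so $\sum_in_i\le S$. By Jensen's inequality,

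$$2S\ln\chi\ \ge\ \sum_i\ln\frac{1-\delta}{\delta_i}\ \ge\ M\ln\frac{1-\delta}\delta .\qquad∎$$

### B.7 Proof of Theorem 5

**Lower bound.** On $\{-1,1\}^M$, take $p_i(x)=2^{-M}(1+2\varepsilon x_i)$. The pairwise total variation distances equal $\varepsilon$. Apply Proposition 2 with $\ln\chi=\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le6\varepsilon$. For $\delta\le1/3$ we have $\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta$, which gives the claim.

**Construction.** Increase $m_0$ so that $m_0\ge8$ and, for all $m\ge m_0$,

$$4m^{7/8}\le m/4,\qquad 5m^{11/12}\ln m+8m^{7/8}\le(2^{0.05}-1)m^{0.95}. \tag{5}$$

At a set of fewer than $m_0$ hypotheses, run the tournament with error $\delta/2$.

At a set of $m\ge m_0$ hypotheses, take $f$ from Lemma 5. Let $\tau$ be a median of the values $\langle f,p_i\rangle$, and put $\gamma=\varepsilon m^{-11/12}$. The children are

$$\{i:\langle f,p_i\rangle<\tau+\gamma\}\quad\text{and}\quad\{i:\langle f,p_i\rangle>\tau-\gamma\}.$$

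Each has at most $m/2+4m^{7/8}\le3m/4$ members.

The statistic $\ln\frac{\langle2+f-\tau,\,p\rangle}{\langle2-f+\tau,\,p\rangle}$ has the same sign as $\langle f,p\rangle-\tau$ and at least the same absolute value. Apply Lemma 1 to it with threshold $0$ and $\ell_\pm=\lceil\gamma^{-1}\ln(m/\delta)\rceil$.

**Error.** The node errs with probability at most $\delta/m$. Set sizes decrease geometrically along a path, so these errors sum to at most $4\delta/m_0\le\delta/2$. Including the tournament, the error is at most $\delta$.

**Size.** Put $\omega=\varepsilon^{-1}\ln(1/\delta)$. A node with $m\ge m_0$ uses at most $5\omega m^{11/12}\ln m$ states. We claim that a subtree on $m$ hypotheses has at most $c\,\omega(m-m^{0.95})$ test states, for an absolute constant $c\ge1$.

This is trivial for $m=1$. For $2\le m<m_0$ it follows from Proposition 1 if $c$ is large enough. For $m\ge m_0$, the function $m-m^{0.95}$ is increasing on $[1,\infty)$, so induction bounds the count by

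$$5\omega m^{11/12}\ln m+c\,\omega\big(m+8m^{7/8}-2(m/2)^{0.95}\big).$$

By (5), this is at most $c\,\omega(m-m^{0.95})$. Adding the $M$ absorbing states completes the proof. ∎

### B.8 Proof of Proposition 3

The lower bound is a rearrangement of Corollary 1.

For the upper bound we use a star-shaped version of the Hellman–Cover walk. Join $M$ paths of length $\ell=(S-1)/M$ at a common center. Label the edges of path $i$ with the symbols $j\ne i$, using each symbol $\ell/(M-1)$ times. The leaf of path $i$ decides $i$.

If $\beta>1$, an edge of path $i$ with label $j$ may be crossed outward on symbol $i$ and inward on symbol $j$. If $\beta<1$, exchange these roles. Each permitted move is taken with probability $1/M$, multiplied by a further factor $\alpha$ for moves out of a leaf.

A chain on a tree satisfies detailed balance. Under $p_k$, the stationary mass of leaf $k$ relative to the center is therefore $\alpha^{-1}e^{\ell|\ln\beta|}$. Every other leaf has relative mass $\alpha^{-1}e^{-\ell|\ln\beta|/(M-1)}$.

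The ratio of these two masses is $e^{(S-1)|\ln\beta|/(M-1)}$. As $\alpha\to0$, all the stationary mass moves to the leaves, and the error converges to the stated upper bound. ∎
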